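# Sprint: Scheduling below the super-server tail in the high-load M/G/n with smooth power-law job sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the M/G/$n$ queue at load above $(n-1)/n$, with known job sizes that have a smooth power-law tail of index $\alpha>1$. The best existing policy matches, to first order, a benchmark tail derived from one server that is $n$ times as fast. We ask how far below this benchmark a response time tail can lie at all large deadlines, and we determine the answer up to a constant factor. The best relative gain at deadline $t$ has order $t^{-g}$, where $g=\min\{\alpha-1,(\sqrt{\alpha^2+4}-\alpha)/2\}$, with an extra factor $\log t$ at $\alpha=3/2$. An online policy, Sprint-$n$, attains this order, and no policy exceeds it, even with the fast server and knowledge of the future. For $\alpha\ge3/2$, Sprint-$n$ has a strictly smaller tail at every large deadline than SRPT on the fast server. We also show that at isolated deadlines the benchmark can be beaten by a constant factor.

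## 1. Introduction

When job sizes are heavy-tailed, most very long response times belong to very large jobs. The response time tail therefore depends on how quickly a large job can be served without holding up the jobs that arrive after it.

Consider $n$ unit-speed servers with job size $S$ and load $\rho$, and let $\delta=n(1-\rho)$ be the spare capacity. A large job that receives exactly the spare capacity needs time about $S/\delta$. This suggests the tail $\mathbb P[S>\delta t]$, which we call the *benchmark*. Shortest Remaining Processing Time (SRPT) attains the benchmark asymptotically on a *super server*, a single server of speed $n$ (Nuyens et al. 2008). Li et al. (2026b) recently attained it on $n$ servers when $\delta\le1$. Their policy, DynaSPLIT, serves a large job at rate $\delta$ minus a positive *margin* that vanishes as the job grows.

This paper asks whether the margin can be negative. Can a policy keep its tail below the benchmark at every large deadline, and by how much? We measure this by the *gain* of a policy $\pi$ with response time $T^\pi$:
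$$
\Gamma^\pi(t):=1-\frac{\mathbb P[T^\pi>t]}{\mathbb P[S>\delta t]}.
$$
Table 1 gives the answer for $\delta<1$ and smooth power-law sizes. The case $n=1$ is included, at every load.

**Table 1.** The largest gain that can be sustained at all large deadlines, up to constant factors.

| | $1<\alpha<3/2$ | $\alpha=3/2$ | $\alpha>3/2$ |
|---|---|---|---|
| Optimal gain | $t^{1-\alpha}$ | $t^{-1/2}\log t$ | $t^{-(\sqrt{\alpha^2+4}-\alpha)/2}$ |
| Attained by SRPT on the super server | yes | no | no |
| Attained by Sprint-$n$ on $n$ servers | yes | yes | yes |

### 1.1 Background: what first-order optimality leaves open

Existing results say that a policy's gain is $o(1)$, without identifying its sign. The analysis of DynaSPLIT bounds its tail by $\mathbb P[S>h_t]$ plus smaller terms, where $h_t=\delta t(1-\Theta(1/\log t))$. That guarantee lies above the benchmark.

When $\delta\ge1$, the relevant benchmark is $\mathbb P[S>t]$, which SPLIT attains for $\delta>1$ (Li et al. 2026a). It cannot be beaten, because $T\ge S$. So the question arises only when $\delta<1$.

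### 1.2 The challenge of going below the benchmark

The following calculation is heuristic, and is accurate for $\alpha>3/2$. Suppose each job of size $x$ takes $x^{1-g}$ extra units of service from smaller jobs, just before it finishes. At deadline $t$, this produces a gain of order $t^{-g}$.

The same action makes about $x^{1-g}$ small jobs wait for a time of about $x^{1-g}$. These jobs miss deadline $t$ when $x>t^{1/(1-g)}$, which adds about $t\cdot t^{-\alpha/(1-g)}$ to the tail. A gain at one deadline is thus paid for at a much shorter deadline. The cost equals the benefit $t^{-\alpha-g}$ exactly when
$$
g(\alpha+g)=1 .
$$

There are two difficulties. An impossibility proof must account for all deadlines at once. And a policy for $n$ servers must waste very little capacity, since the gain is polynomially small.

### 1.3 Results and key ideas

All results assume $0<\delta<1$ and the smooth tail condition (1) below. Theorem 1 establishes the optimal gains in Table 1, and Theorem 2 shows that SRPT falls short of them for $\alpha\ge3/2$.

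**Key idea: a final sprint.** On the super server, Sprint behaves like SRPT, except that a large job gains priority faster than its remaining size warrants as it nears completion.

**Key idea: replay the super server.** We simulate the super server and replay its schedule on $n$ servers. This shifts the tail by only $O(\log t)$, up to a negligible error (Theorem 3). The result applies to a class of policies that includes SRPT and Sprint.

**Analysis.** For the impossibility result, we compare convex costs of $\delta T$ and $S$. Every unit of service that a large job gains is charged to a job that it delays.

**A correction.** Li et al. (2026a, 2026b) state the benchmark as an asymptotic lower bound for every policy. In that generality the statement fails when $\delta<1$: a policy can gain a constant fraction along a sparse sequence of deadlines (Proposition 4). This is why we require a gain at *all* large deadlines. Their upper bounds are unaffected.

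## 2. Problem Setting and Notation

### 2.1 Model and objective

**System.** Jobs arrive in a Poisson process of rate $\lambda$ and have i.i.d. sizes, known on arrival. Service is preemptive. With $n\ge1$ servers, each job is served at rate at most $1$, and the total rate is at most $n$. The super server has only the second constraint, so every $n$-server policy is also a super-server policy. Put $r=\lambda\mathbb E[S]$ and $\delta=n-r$. We assume $0<\delta<1$.

**Job sizes.** Write $\bar F(x)=\mathbb P[S>x]$. We assume that $S$ has a density $f$, continuously differentiable for large $x$, with
$$
f'(x)\sim-\alpha(\alpha+1)Kx^{-\alpha-2},\qquad \alpha>1,\ K>0. \tag{1}
$$
Then $f(x)\sim\alpha Kx^{-\alpha-1}$ and $\bar F(x)\sim Kx^{-\alpha}$. The Pareto, Burr and log-logistic distributions with finite mean are examples.

**Policies.** A policy is any schedule that is jointly stationary with the arrivals. It may be randomized and may depend on the future. The policies that we construct are online. We write $T$ for the response time of a typical job, and $T_x$ for that of a typical job of size $x$.

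**The target rate.** Define
$$
g:=\min\Big\{\alpha-1,\frac{\sqrt{\alpha^2+4}-\alpha}{2}\Big\},\qquad p:=\alpha+g,\qquad \varphi(t):=t^{-g}\ell(t),
$$
where $\ell(t)=\log t$ if $\alpha=3/2$, and $\ell(t)=1$ otherwise. The two terms in the minimum agree at $\alpha=3/2$, and $g\le1/2$.

### 2.2 Preliminaries

Let
$$
r^{>a}=\lambda\mathbb E[S;S>a],\qquad \delta_a=\delta+r^{>a},\qquad \sigma^2(a)=\mathbb E[(S\wedge a)^2].
$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the parameters $\kappa$, $z$ and $\varepsilon$ introduced later, although the meaning of "large $t$" may.

The number $1+1/p$ is smaller than, equal to, or larger than $\alpha$ according as $\alpha>3/2$, $\alpha=3/2$, or $\alpha<3/2$. Integrating the tail therefore gives, for $x\ge2$,
$$
r^{>x}\asymp x^{1-\alpha},\qquad cx^{2-\alpha}\le\sigma^2(x)\le Cx\varphi(x),\qquad \mathbb E[(S\wedge x)^{1+1/p}]\le Cx^{1/p}\varphi(x). \tag{2}
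$$
If $\alpha\ge3/2$, then also
$$
g=1/p,\qquad (1-g)(p+1)=\alpha,\qquad \sigma^2(t)=o(t\varphi(t)). \tag{3}
$$

Fix any $\eta\in(0,\delta)$. For large $t$ and all real $x$,
$$
\big|\bar F(x\vee\eta t)-\bar F(\delta t)+f(\delta t)(x-\delta t)\big|\le Ct^{-\alpha-2}(x-\delta t)^2 . \tag{4}
$$
For $x\ge\eta t$, this is Taylor's theorem. For $x<\eta t$, each of the three terms is separately bounded by the right side.

Let $A_a(u,v]$ be the work in jobs of size at most $a$ that arrive in $(u,v]$, and put $A_a(v)=A_a(0,v]$. The busy period that work $w$ generates with these arrivals is
$$
B_a(w)=\inf\{v\ge0:nv-A_a(v)\ge w\}.
$$
It has stationary independent increments in $w$, and
$$
\mathbb E[B_a(w)]=w/\delta_a,\qquad \operatorname{Var}B_a(w)=w\lambda\mathbb E[S^2;S\le a]/\delta_a^3. \tag{5}
$$
Finally, let $W$ be the stationary workload of a work-conserving super server. By Cohen (1973),
$$
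\mathbb P[W>w]\le Cw^{1-\alpha}. \tag{6}
$$

## 3. Sprint: Policy Design and Proof Roadmap

### 3.1 The Sprint policy

Since $\delta<1$, we can fix $M\ge2$ and $\gamma$ with $\delta_M<\gamma<1$.

**Definition 1 (Rank policy).** A job of original size $x$ and remaining size $y$ has a rank $\varrho(x,y)$. The rank is nondecreasing and left-continuous in $y$, and satisfies
$$
\varrho(x,x)=x,\qquad y\wedge M\le\varrho(x,y)\le y.
$$
The super server serves the job of least rank, breaking ties by arrival order.

SRPT is the rank policy $\varrho(x,y)=y$.

**Definition 2 (Sprint).** If $\alpha<3/2$, Sprint is SRPT. If $\alpha\ge3/2$, Sprint has a parameter $\kappa\in(0,1]$ and uses
$$
\varrho(x,y)=\min\Big\{y,\ \max\Big\{M,\ x\Big(\frac{y}{\kappa x}\Big)^p\Big\}\Big\}.
$$

In the second case, a large job has rank at most $M$ during its last $\kappa M^gx^{1-g}$ units of service.

To move a rank policy to $n$ servers, we cut time into *frames*. Let
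$$
b(u,v)=M+\sup_{u\le w\le v}\{n(w-u)-A_M(u,w]\}.
$$
A frame that starts at $u$ ends at the first $v$ with $b(u,v)\le\gamma(v-u)$, and the next frame starts there. These are stopping times, so the frames together with their arrivals are i.i.d. We use the stationary version of this regenerative process.

**Definition 3 (Replay).** Simulate a rank policy on the super server. Suppose frame $i$ has length $L_i$, and the super server idles for time $J_i$ in it. Completed frames are replayed one at a time, in order, as early as possible. The replay of frame $i$ lasts
$$
d_i=L_i-(1-\gamma)J_i,
$$
and gives each job, at a constant rate, the service that it received in that frame. *Sprint-$n$* is the replay of Sprint.

Section 4.4 shows that the replay is feasible on $n$ servers. When $n=1$, one can simply run Sprint itself.

**Theorem 1 (Optimal gain).** *Assume $0<\delta<1$ and (1). There are constants $0<c\le C<\infty$, depending only on $n$, $\lambda$ and the law of $S$, such that:*

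1. *For a suitable $\kappa$, Sprint-$n$ satisfies $\Gamma(t)\ge c\varphi(t)$ for all large $t$.*
2. *Every super-server policy $\pi$, and hence every $n$-server policy, satisfies*
$$
\liminf_{t\to\infty}\frac{\Gamma^\pi(t)}{\varphi(t)}\le C.
$$

**Theorem 2 (SRPT is beaten).** *Under the same assumptions, let $\alpha\ge3/2$. On the super server,*
$$
\Gamma^{\mathrm{SRPT}}(t)\le C\sigma^2(t)/t=o(\varphi(t))
$$
*for large $t$. Hence Sprint-$n$, with $\kappa$ as in Theorem 1, has a strictly smaller tail than super-server SRPT at all large $t$.*

**Theorem 3 (Replay).** *Under the same assumptions, for every $k>0$ there is a constant $C_k$ such that every rank policy satisfies*
$$
\mathbb P[T^{\mathrm{replay}}>t+C_k\log t]\le\mathbb P[T>t]+O(t^{-k}).
$$

### 3.2 Proof roadmap

For the first part of Theorem 1, we call a job *small* if its size is at most $\eta t$, and *large* otherwise. Suppose $\alpha\ge3/2$.

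**Small jobs.** Apart from a negligible event, a small job is late only if it meets a long sprint. This costs $O(\kappa^{p+1}\varphi(t))$ relative to the benchmark (Section 4.2).

**Large jobs.** Large jobs gain at least $c\kappa\varphi(t)$, which exceeds the cost when $\kappa$ is small (Section 4.3). Their fluctuations may be larger than the sprint itself, but they cancel to first order by a martingale argument.

For $\alpha<3/2$, the gain has the same order as the effect of two large jobs meeting. Its sign requires a separate calculation, given in the Appendix. Section 4.4 proves Theorem 3, and Section 5 proves the second part of Theorem 1.

## 4. Proof That Sprint Attains the Optimal Gain

Until Section 4.4, we work on the super server. A tagged job of size $x$ arrives at time zero.

### 4.1 Response times under a rank policy

Let $W_a$ be the stationary remaining work in jobs of rank at most $a$. For $s>a$, let $y_a(s)=\max\{y:\varrho(s,y)\le a\}$. Let $U_a$ be the stationary workload of a super server fed only by jobs of size at most $a$.

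The next lemma is a case of the SOAP analysis of Scully et al. (2018). We include its short proof.

**Lemma 1.** *We have $W_a\overset d=U_a+V_a$, with independent terms. The variable $V_a$ has an atom at zero and density $\lambda\mathbb P[S>a,\ y_a(S)>w]/\delta_a$ at $w>0$.*

*Proof.* The process $W_a$ falls at rate $n$ when positive, and jumps at arrivals of size at most $a$. It also jumps by $y_a(s)$, once for each job of size $s>a$. Just before such a jump, that job is in service with rank above $a$, so $W_a=0$. Rate conservation for $e^{-\theta W_a}$ gives
$$
\mathbb E[e^{-\theta W_a}]=\frac{\delta_a\theta}{n\theta-\lambda\mathbb E[1-e^{-\theta S};S\le a]}\cdot\frac{n\mathbb P[W_a=0]+\lambda\mathbb E[(1-e^{-\theta y_a(S)})/\theta;S>a]}{\delta_a}.
$$
The first factor is the Pollaczek–Khinchine transform of $U_a$. The second is the transform of $V_a$. ∎

Ranks never increase. So the tagged job first waits for $B_x(W_x)$. Afterwards, when its remaining size is $y$, it is interrupted exactly by arrivals smaller than $\varrho(x,y)$.

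For a *cutoff function* $a(\cdot)$, define a process $R$ as follows. It grows at slope $1/n$. For each point $(y,s)$ of a Poisson process with intensity $(\lambda/n)f(s)\mathbf 1\{s<a(y)\}\,dy\,ds$, it jumps at position $y$ by an independent copy of $B_{a(y)}(s)$. Then
$$
T_x\overset d=B_x(W_x)+R(x)\qquad\text{with }a(y)=\varrho(x,y), \tag{7}
$$
and the two terms are independent. The process $R$ has independent increments and increases stochastically with the cutoff function. By (5),
$$
\Delta(x):=\frac x\delta-\mathbb E[R(x)]=\int_0^x\frac{r^{>a(y)}}{\delta\,\delta_{a(y)}}\,dy. \tag{8}
$$

Let $\xi\ge0$ be independent of $R$, and define
$$
X=\inf\{x\ge0:\xi+R(x)>t\}\le nt.
$$
Suppose that $\varrho(x,\cdot)\le a(\cdot)$ and $B_x(W_x)\le_{\rm st}\xi$ for every $x\in[\eta t,nt]$. Then (7) gives $\mathbb P[T_x>t]\le\mathbb P[X\le x]$ for these $x$. The same bound is trivial for $x>nt$. Hence
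$$
\mathbb P[T>t,\ S>\eta t]\le\mathbb E[\bar F(X\vee\eta t)]. \tag{9}
$$

**Lemma 2.** *Suppose $a(y)\le y$, and let $N=\sup_{x\le nt}|R(x)-\mathbb E[R(x)]|$. For large $t$, we have $\mathbb E[N^2]\le Ct\sigma^2(t)$, and:*

1. $\Delta(X)-(\xi\wedge t)-N\le X/\delta-t\le\Delta(nt)+N$.
2. $\mathbb E[X]/\delta-t\ge\mathbb E[\Delta(X)]-\mathbb E[\xi]$.
3. *If $\xi=0$, then $\mathbb E[X]/\delta-t\le\Delta(nt)+C\sigma^2(t)$.*

*Proof.* Let $\Pi$ be the jump measure of $R$ per unit length for the constant cutoff $nt$. Its tail dominates that of the actual jump measure at every position in $[0,nt]$. By (5), $\int u^2\Pi(du)\le C\sigma^2(t)$. Doob's inequality now bounds $\mathbb E[N^2]$.

Part 1 follows from (8), together with $R(X)\ge(t-\xi)^+$ and $R(X-)\le t$. Optional stopping gives
$$
\mathbb E[X]/\delta=\mathbb E[R(X)]+\mathbb E[\Delta(X)],
$$
which proves part 2.

For part 3, put $\chi(w)=\int(u-w)^+\Pi(du)$. For $x<X$, the slope of $R$ gives $t-R(x)\ge(X-x)/n$. By the compensation formula,
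$$
\mathbb E[R(X)-t]\le\mathbb E\int_0^X\chi(t-R(x))\,dx\le n\int_0^\infty\chi(w)\,dw=\frac n2\int u^2\Pi(du).
$$
The last expression is at most $C\sigma^2(t)$. ∎

### 4.2 Small jobs: long sprints are rare

**Lemma 3.** *There is $\eta\in(0,\delta/4)$ such that, uniformly over rank policies and $x\le\eta t$,*
$$
\mathbb P[T_x>t]\le\mathbb P[V_x>\delta t/4]+O(t^{-\alpha-1}).
$$

*Proof.* If $T_x>t$, then $nt<x+W_x+A_{\eta t}(t)$. By Lemma 1, one of $V_x$, $U_x$ and $A_{\eta t}(t)-rt$ must exceed $\delta t/4$. Each of the last two events has probability at most $\mathbb P[Y>\delta t/8]$, where
$$
Y=\sup_{v\ge0}\{A_{\eta t}(v)-(r+\delta/8)v\}.
$$
Fix $0<\beta<\min\{\alpha-1,1\}$, and let $\theta=\beta\log t/(\eta t)$. Then
$$
\lambda\mathbb E[e^{\theta S}-1;S\le\eta t]\le\theta r+\lambda\theta^2t^\beta\sigma^2(\eta t)=\theta(r+o(1)).
$$
For large $t$, the process $\exp\{\theta(A_{\eta t}(v)-(r+\delta/8)v)\}$ is therefore a supermartingale. Hence $\mathbb P[Y>\delta t/8]\le t^{-\beta\delta/(8\eta)}$, and it suffices to take $\eta$ small. ∎

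We fix this $\eta$ from now on.

**Proposition 1 (Small-job contribution).** *If $\alpha\ge3/2$, Sprint satisfies*
$$
\mathbb P[T>t,\ S\le\eta t]\le(C\kappa^{p+1}+o(1))\varphi(t)t^{-\alpha}.
$$

*Proof.* Under Sprint,
$$
y_x(s)\le\max\{x,\ \kappa s^{1-g}x^g\}. \tag{10}
$$
By (3), $\mathbb P[\kappa S^{1-g}x^g>v]\le C\kappa^{p+1}x^{1+g}v^{-p-1}$ for all $v>0$. Since $x<\delta t/4$, integrating the density in Lemma 1 gives
$$
\mathbb P[V_x>\delta t/4]\le C\kappa^{p+1}x^{1+g}t^{-p}.
$$
Now average over $x$, using $\mathbb E[S^{1+g};S\le\eta t]\le C\ell(t)$ from (2), and apply Lemma 3. ∎

### 4.3 Large jobs: the sprint pays off

**Proposition 2 (Large-job contribution).** *If $\alpha\ge3/2$, Sprint satisfies*
$$
\mathbb P[T>t,\ S>\eta t]\le\bar F(\delta t)-(c\kappa-o(1))\varphi(t)t^{-\alpha}.
$$

*Proof.* Put $x_0=\eta t$, and take
$$
a(y)=\min\big\{y,\max\{M,x_0(y/(\kappa x_0))^p\}\big\},\qquad \xi\overset d=B_{nt}(W_{nt}).
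$$
Sprint's rank is nonincreasing in the original size, so (9) applies.

*The wait.* For $s>a$, (10) gives $y_a(s)\le s^{1-g}a^g$. Also, $2(1-g)<\alpha$ by (3). Lemma 1 then gives, for $a\ge2$,
$$
\mathbb E[W_a]=\frac{\lambda\mathbb E[S^2;S\le a]+\lambda\mathbb E[y_a(S)^2;S>a]}{2\delta_a}\le C\sigma^2(a).
$$
Thus $\mathbb E[\xi]\le C\sigma^2(t)$.

*The time saved.* Substitute $y=\kappa x_0^{1-g}s^g$ in (8). For $s\in[M,x_0]$ we have $a(y)\le s$, so
$$
\Delta(x_0)\ge c\kappa x_0^{1-g}\int_M^{x_0}r^{>s}s^{g-1}\,ds\ge c\kappa t\varphi(t).
$$
In the other direction, $a(y)\ge x_0(y/x_0)^p$ for $y\le x_0$, and $a(y)=y$ beyond $x_0$. Hence
$$
\Delta(nt)\le Cx_0^{1-g}\int_0^{x_0}r^{>s}s^{g-1}\,ds+Ct\,r^{>x_0}\le Ct\varphi(t).
$$

*The tail.* Part 1 of Lemma 2 and (3) give
$$
\mathbb E[(X-\delta t)^2]\le C\big(t\,\mathbb E[\xi]+t\sigma^2(t)+t^2\varphi(t)^2\big)=o(t^2\varphi(t)).
$$
In particular, $\mathbb P[X\ge x_0]\to1$. Part 2 then gives $\mathbb E[X]-\delta t\ge(c\kappa-o(1))t\varphi(t)$. Insert both estimates into (4) and (9). ∎

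The same tools bound the gain of SRPT from above.

*Proof of the bound in Theorem 2.* Take $a(y)=y$ and $\xi=0$. By (7), $T_x\ge_{\rm st}R(x)$, so
$$
\mathbb P[T>t]\ge\mathbb E[\bar F(X)]\ge\mathbb E[\bar F(X\vee\eta t)].
$$
Here $\Delta(nt)\le C\,\mathbb E[S(S\wedge nt)]\le C\sigma^2(t)$. Lemma 2 gives
$$
\mathbb E[X]-\delta t\le C\sigma^2(t),\qquad \mathbb E[(X-\delta t)^2]\le Ct\sigma^2(t).
$$
By (4), $\mathbb P[T>t]\ge\bar F(\delta t)-Ct^{-\alpha-1}\sigma^2(t)$. ∎

### 4.4 From the super server to $n$ servers

*Proof of Theorem 3.*

**Step 1: The replay is feasible.** We claim that no job receives more than $b(u,v)$ units of super-server service in $(u,v]$.

Suppose a job is in service at time $w$ with remaining size above $M$. Its rank is at least $M$, so no job of size below $M$ is present. All such jobs that arrived in $(u,w]$ have therefore finished. The job has thus received at most $n(w-u)-A_M(u,w]$ since time $u$. It receives at most $M$ more after the last such $w$, which proves the claim.

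In frame $i$, each job therefore receives at most $\gamma L_i\le d_i$, and all jobs together receive $n(L_i-J_i)\le nd_i$. Both rate constraints hold.

**Step 2: A pathwise bound on the lag.** Write frame $i$ as $(u_{i-1},u_i]$, and let $J(u,v]$ be the super server's idle time in $(u,v]$. The replay of frame $j$ ends at
$$
\sup_{i\le j}\Big\{u_i+\sum_{m=i}^jd_m\Big\}=u_j+\sup_{i\le j}\{L_i-(1-\gamma)J(u_{i-1},u_j]\}.
$$
A job that leaves the super server at a time $s$ in frame $j$ therefore leaves the real system by $s+\Lambda(s)$, where
$$
\Lambda(s)=L_j+\sup_{i\le j}\{L_i-(1-\gamma)J(u_{i-1},s]\}.
$$

**Step 3: The lag is logarithmic.** A frame that starts at zero is longer than $v$ only if
$$
\sup_{w\le v}\{\mathbb E[A_M(w)]-A_M(w)\}>(\gamma-\delta_M)v-M.
$$
The jumps of $A_M$ are bounded, so the exponential maximal inequality bounds this probability by $Ce^{-cv}$.

Call a level $v$ *typical* if both of the following hold:

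- Every frame meeting $[-v,v]$ has length at most $C_0\log v$.
- $J(-v,0]\ge\delta v/(2n)$.

The expected number of frames that meet $[-v,v]$ and are longer than $w$ is at most $Cve^{-cw}$. So the first condition fails with probability $O(1/v)$ if $C_0$ is large.

The second condition fails only if the workload at time $-v$ exceeds $\delta v/4$, or the work arriving in $(-v,0]$ exceeds $rv+\delta v/4$. Use (6) for the first event. For the second, truncate sizes at $v$ and apply Chebyshev's inequality. The total failure probability is at most
$$
Cv^{1-\alpha}+\lambda v\bar F(v)+C\sigma^2(v)/v=O(v^{-\beta})
$$
for some $\beta\in(0,1)$.

Fix $m\ge\max\{2,2k/\beta\}$, and put $v_j=2^jt^m$. With probability $1-O(t^{-m\beta})$, every $v_j$ with $j\ge0$ is typical. On this event, consider $s\in[0,t+1]$. A frame that starts in $[-v_{j+1},-v_j)$ contributes at most
$$
C_0\log v_{j+1}-(1-\gamma)\delta v_j/(2n)<0
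$$
to the supremum in $\Lambda(s)$, for large $t$. All later frames that enter $\Lambda(s)$ have length at most $C_0\log v_0$. Hence
$$
\sup_{0\le s\le t+1}\Lambda(s)\le2C_0m\log t=:C_k\log t .
$$
This also shows that the stationary replay is well defined.

Finally, consider the jobs that arrive in $(0,1]$ with $T\le t$ and $T^{\rm replay}>t+C_k\log t$. They exist only on the exceptional event. By Cauchy–Schwarz, their expected number is $O(t^{-m\beta/2})=O(t^{-k})$. Dividing by $\lambda$ proves the theorem. ∎

### 4.5 Completing the proof

For $\alpha\ge3/2$, Propositions 1 and 2 show that Sprint has gain at least
$$
(c\kappa-C\kappa^{p+1}-o(1))\varphi(t).
$$
Choose $\kappa$ small enough that the coefficient is positive. For $\alpha<3/2$, Proposition 5 in the Appendix gives a gain of at least $c\varphi(t)$.

Apply Theorem 3 with $k=\alpha+1$. Shifting the deadline by $O(\log t)$ changes the benchmark by a factor $1+O(\log t/t)$, and $\log t/t=o(\varphi(t))$. This proves the first part of Theorem 1, and with it the last sentence of Theorem 2. ∎

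## 5. Proof That No Policy Gains More

Fix a super-server policy. We may assume that its gain is eventually positive, since otherwise there is nothing to prove. Then $\mathbb E[T]<\infty$.

Fix $z\ge2$, and write $\bar x=x\wedge z$. Define
$$
\psi(u)=(u\wedge2z)^{p-1},\qquad D=\int_S^{\delta T}(\psi(v)-\psi(S))\,dv\ge0 .
$$
Computing $\mathbb E\int_{\delta T}^{S}\psi(u)\,du$ in two ways gives
$$
\int_0^\infty\psi(u)\bar F(u)\Gamma(u/\delta)\,du=\mathbb E[\psi(S)(S-\delta T)]-\mathbb E[D]. \tag{11}
$$
The first term on the right rewards early departures. We will show that the second term pays for most of that reward.

Let $H>2$ be a constant, chosen in Lemma 5, and define the *allowance*
$$
\tau(s,x)=(H/\delta)\,s^{1/p}\,\bar x^{\,1-1/p}.
$$

**Definition 4.** Job $j$ *pushes* job $k$ if all of the following hold:

- $S_j\ge2$, $\ \delta T_j\le2S_j$, and $S_k\le\bar S_j$.
- Job $k$ arrives after job $j$.
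- When $j$ departs, $k$ is still present and has been present for at least $\tau(S_k,S_j)$.

Let $Q$ be the total original size of the jobs that the tagged job pushes.

### 5.1 An early departure requires pushing

**Lemma 4.** *For $x\ge2$,*
$$
\mathbb E[S-\delta T\mid S=x]\le2\,\mathbb E[Q\mid S=x]+CHx\varphi(\bar x).
$$

*Proof.* Give every other job of size $s\le\bar x$ a due date equal to its arrival time plus $\tau(s,x)$. Let $\tilde A(v)$ be the total size of the jobs due in $(0,v]$. By the displacement theorem for Poisson processes, $\tilde A$ has the same law as $A_{\bar x}$. Let $B$ be the corresponding copy of $B_{\bar x}$.

Let $I$ be the total size of those jobs that arrive before zero and are due after zero. By (2),
$$
\mathbb E[I]=\lambda\mathbb E[S\,\tau(S,x);S\le\bar x]\le CH\bar x\varphi(\bar x).
$$

Suppose $\delta T\le2x$. Each job due in $(0,T]$ is counted in $I$, is counted in $Q$, or is served entirely within $(0,T]$. Thus $nT\ge x+\tilde A(T)-I-Q$, and so
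$$
T\ge B\big((x-I-Q)^+\big).
$$
Define
$$
Z=\sup_{0\le w\le x}\{B(x)-B(x-w)-2w/\delta\}.
$$
Whether or not $\delta T\le2x$, we obtain the pathwise bound
$$
\delta T\ge\min\{\delta B(x),2x\}-\delta Z-2I-2Q. \tag{12}
$$

The process inside the supremum is compound Poisson with a negative drift. Its mean per unit length is at most $-1/\delta$, and its variance per unit length is at most $C\sigma^2(\bar x)$. The Pollaczek–Khinchine mean formula gives $\mathbb E[Z]\le C\sigma^2(\bar x)$.

By (5), $x-xr^{>\bar x}/\delta\le\mathbb E[\delta B(x)]\le x$. The inequality $(u-x)^+\le u^2/(4x)$ then gives
$$
\mathbb E[(\delta B(x)-2x)^+]\le\frac{\operatorname{Var}(\delta B(x))}{4x}\le C\sigma^2(\bar x).
$$
Take expectations in (12) and use (2). ∎

Since (12) is pathwise, it does not matter whether the policy knows the future.

### 5.2 Pushing is expensive

A job may be pushed by several others, so we must avoid charging its delay too many times.

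**Lemma 5.** *The constant $H$ can be chosen, independently of $z$ and the policy, so that*
$$
2\,\mathbb E[\psi(S)Q]\le\mathbb E[D]+C.
$$

*Proof.* We count each pushing pair from the side of the pushed job. By stationarity (the mass transport principle),
$$
\mathbb E[\psi(S)Q]=\mathbb E\Big[S\sum_{j\text{ pushes the tagged job}}\psi(S_j)\Big].
$$

A pushing job $j$ must arrive in $[-2S_j/\delta,0)$. For $i\ge1$, let $N_i$ count all jobs $j$ that arrive in $[-2S_j/\delta,0)$ and have $S_j\ge2^i$. This count depends on neither the policy nor the tagged size. It is Poisson with mean at most $C2^{-i(\alpha-1)}$.

Choose an integer $m$ with $(m+1)(\alpha-1)>p-1$. Since
$$
\mathbb E[(N_i-m)^+]\le\mathbb E\binom{N_i}{m+1}\le(\mathbb E[N_i])^{m+1},
$$
the variable $\Xi=\sum_{i\ge1}2^{(i+2)(p-1)}(N_i-m)^+$ has finite mean.

Suppose the tagged job is pushed, and let $y$ be the largest $\bar S_j$ among the jobs that push it. Grouping these jobs by $\bar S_j\in[2^i,2^{i+1})$ gives
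$$
\sum_j\psi(S_j)\le\sum_{i\ge1:\,2^i\le y}2^{(i+2)(p-1)}N_i\le C_1y^{p-1}+\Xi,
$$
where $C_1$ depends only on $m$ and $p$.

Put $u=S^{1/p}y^{1-1/p}$. Then $S\le u\le z$, and Definition 4 gives $\delta T\ge Hu$. Therefore
$$
D\ge(H-2)u\,(\psi(2u)-\psi(u))=(H-2)(2^{p-1}-1)\,Sy^{p-1}.
$$
Choose $H$ with $(H-2)(2^{p-1}-1)\ge2C_1$. Then $2\,\mathbb E[\psi(S)Q]\le\mathbb E[D]+2\,\mathbb E[S]\,\mathbb E[\Xi]$. ∎

### 5.3 Completing the proof

**Proposition 3.** *For large $z$,*
$$
\int_0^\infty\psi(u)\bar F(u)\Gamma(u/\delta)\,du\le C\ell(z)\log z .
$$

*Proof.* Jobs of size below $2$ contribute at most a constant to the right side of (11). By Lemmas 4 and 5, the integral is therefore at most
$$
C+C\,\mathbb E[\psi(S)S\varphi(\bar S);S\ge2].
$$
Since $p-g=\alpha$, this is at most
$$
C+C\,\mathbb E[S^\alpha\ell(S);2\le S\le z]+Cz^{p-1}\varphi(z)r^{>z}\le C\ell(z)\log z .\qquad∎
$$

Now suppose that $\Gamma(t)\ge G\varphi(t)$ for all large $t$, where $G>0$. For large $u$, the integrand in Proposition 3 is nonnegative. For large $u\le z$, it is at least $cG\ell(u)/u$. The integral is therefore at least
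$$
cG\ell(z)\log z-O(1)\qquad\text{as }z\to\infty.
$$
Hence $G\le C/c$, which proves the second part of Theorem 1. ∎

## 6. Isolated Deadlines

The lower limit in Theorem 1 cannot be replaced by an upper limit.

**Proposition 4.** *Assume $0<\delta<1$ and (1). For every super-server policy $\pi$, there is an online $n$-server policy $\pi'$ such that*
$$
\limsup_{t\to\infty}\Gamma^{\pi'}(t)>0
\qquad\text{and}\qquad
\limsup_{t\to\infty}\frac{\mathbb P[T^\pi>t]}{\mathbb P[T^{\pi'}>t]}>1 .
$$

*Proof.* By Theorem 1, there are deadlines $t_j'\to\infty$ with $\limsup_j\Gamma^\pi(t'_j)\le0$. Define $t_j$ by $t_j'=t_j+C_{\alpha+1}\log t_j$, with the constant from Theorem 3. Pass to a subsequence so that the intervals $[\eta t_j,nt_j]$ are disjoint and $t_{j+1}^{1-\alpha}\le t_j^{-\alpha-1}$.

Use the rank $y\wedge M$ when $x\in[\eta t_j,nt_j]$ and $y\le\eta t_j/2$. Use the rank $y$ otherwise. Consider the deadline $t=t_j$.

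For $x\le\eta t$, we have $y_x(s)>\delta t/4$ only if $s\ge\eta t_{j+1}$. By Lemmas 1 and 3, small jobs contribute at most $r^{>\eta t_{j+1}}/\delta+O(t^{-\alpha-1})=o(t^{-\alpha})$.

All sizes in $[\eta t,nt]$ share one cutoff function, and for it $\Delta(\eta t/2)\ge2ct$ with some $c>0$. Apply (9) with $\xi\overset d=B_\infty(W)$, whose law does not depend on $t$. Part 1 of Lemma 2 shows first that $X\ge\eta t/2$, and then that $X\ge(1+c)\delta t$, with probability tending to one. Thus
$$
\mathbb P[T>t_j]\le\big((1+c)^{-\alpha}+o(1)\big)\bar F(\delta t_j).
$$
By Theorem 3, the replay of this policy satisfies the same bound at $t_j'$. ∎

Li et al. (2026b) call $\pi$ strongly tail optimal if the second upper limit in Proposition 4 is at most one for every $\pi'$. Under our assumptions, no policy meets this definition when $\pi'$ is unrestricted.

What remains true, by Theorem 1, is that every policy satisfies
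$$
\limsup_{t\to\infty}\frac{\mathbb P[T^\pi>t]}{\bar F(\delta t)}\ge1.
$$
So the leading constant in the upper bound for DynaSPLIT is the best possible.

## 7. Related Work

**Heavy tails.** The closest work is DynaSPLIT (Li et al. 2026b), whose margin prompted our question. Its first-order upper bound covers all regularly varying tails and the boundary $\delta=1$, which we do not treat. Wierman and Zwart (2012) studied tail optimality for one server and showed that a good policy must leave enough capacity for the jobs that follow a large one. Section 5 can be read as a quantitative form of that idea. Second-order expansions are known for heavy-tailed compound sums (Albrecher et al. 2010). We know of no earlier optimization of the second-order term over scheduling policies.

**Light tails.** Nudge (Grosof et al. 2021) improves the tail of first-come first-served by promoting small jobs. Theorem 2 is a heavy-tailed counterpart, in which the tail of SRPT is improved by promoting large jobs. Yu and Scully (2024) derive an optimal light-tailed policy through an exponential cost. Our use of a truncated power cost in (11) is in the same spirit.

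**Techniques.** The decomposition (7) goes back to Schrage and Miller (1966) for SRPT, and to Scully et al. (2018) for general ranks. Grosof et al. (2018) compare multiserver SRPT with the super server to bound its mean response time. Guiding a multi-machine schedule by a one-machine relaxation appears in Chekuri et al. (2001), and frame-based batching is common in switch scheduling (Neely et al. 2007). Within each frame, the wrap-around rule of McNaughton (1959) turns our fractional rates into a schedule in which each server runs one job at a time.

## 8. Conclusion

For smooth power-law job sizes and spare capacity below one server, the response time tail can be kept below the super-server benchmark at all large deadlines. The best possible gain has order $\varphi(t)$, both on $n$ servers and on the super server. Its form changes at $\alpha=3/2$, and from that index upward SRPT no longer attains it. We have not determined the optimal constant in front of $\varphi(t)$, or how large the deadline must be before the gain appears.

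## Appendix. The Gain of SRPT When $\alpha<3/2$

Put $L=\delta t$ and $q=\lambda t\bar F(L)$, so that $q\asymp t^{1-\alpha}=\varphi(t)$.

**Proposition 5.** *If $1<\alpha<3/2$, then SRPT on the super server satisfies*
$$
\liminf_{t\to\infty}\frac{\Gamma(t)}{q}\ge\frac{\alpha}{\alpha-1}.
$$

*Proof.* Under SRPT, $V_x\le x$. By Lemma 3, small jobs contribute $O(t^{-\alpha-1})=o(q\bar F(L))$.

Fix $\varepsilon\in(0,1/4)$, and call an arrival *big* if its size exceeds $\varepsilon L$. Limits are taken as $t\to\infty$ with $\varepsilon$ fixed. Let $W$ be the work that the tagged job finds on arrival, and set
$$
X_0=nt-A_{\varepsilon L}(t)-(W\wedge\varepsilon L).
$$
We split the large jobs according to whether $S>X_0$.

**Step 1: Jobs with $S>X_0$.** By (1) and (6),
$$
\frac{\mathbb E[X_0]-L}{qL}\ge\frac{\alpha\varepsilon^{1-\alpha}}{\alpha-1}-C\varepsilon^{2-\alpha}-o(1),
\qquad
\frac{\mathbb E[(X_0-L)^2]}{qL^2}\le C\varepsilon^{2-\alpha}+o(1).
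$$
Since $Lf(L)\sim\alpha\bar F(L)$, (4) gives
$$
\frac{\mathbb P[S>X_0\vee\eta t]}{\bar F(L)}\le1-q\Big(\frac{\alpha^2\varepsilon^{1-\alpha}}{\alpha-1}-C\varepsilon^{2-\alpha}-o(1)\Big). \tag{13}
$$

**Step 2: The work ahead of a large job.** For fixed $h,w>0$, we claim that
$$
\limsup_{t\to\infty}\frac{\mathbb P[W_{hL}>wL]}{q}\le\int_{w\wedge h}^hy^{-\alpha}\,dy. \tag{14}
$$
Put $x=hL$. By Lemma 1, $W_x$ is distributed as a sum of *pieces*: the geometric number of i.i.d. terms in the Pollaczek–Khinchine representation of $U_x$, together with $V_x$. The expected number of pieces with size in $dv$ is $\lambda\bar F(v)\mathbf 1\{v<x\}\,dv/\delta_x$.

Take $0<\nu<w'<w$. If $W_x>wL$, then one of three events occurs:

- Some piece exceeds $w'L$. This has probability at most $q\big(\int_{w'\wedge h}^hy^{-\alpha}dy+o(1)\big)$.
- Two pieces exceed $\nu L$. This has probability $O(q^2)$.
- The pieces below $\nu L$ sum to more than $(w-w')L$. By Markov's inequality, this has probability at most $Cq\nu^{2-\alpha}/(w-w')$.

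Letting $\nu\downarrow0$ and then $w'\uparrow w$ proves (14).

**Step 3: Late jobs with $S\le X_0$.** Let $x=hL$ with $h\in[\eta/\delta,n/\delta]$, and let $E_x=\{T_x>t,\ x\le X_0\}$.

If $T_x>t$, then $nt$ is less than the sum of $x$, $W_x$, and the work that overtakes the tagged job in $(0,t]$. So $E_x$ requires either $W_x>\varepsilon L$ or a big arrival that overtakes the tagged job. Hence $\mathbb P[E_x]=O(q)$, uniformly in $h$. The probability of two big arrivals in $(0,t]$, or of one together with $W_x>\varepsilon L$, is $O(q^2)$.

The state at time zero, the big arrivals, and the other arrivals are independent. Moreover, $W/t\to0$ and $\sup_{v\le t}|A_{\varepsilon L}(v)-rv|/t\to0$ in probability. If $h>1$, the condition $x\le X_0$ contradicts this law of large numbers, so $\mathbb P[E_x]=o(q)$.

Now let $h<1$, and put $a=(1-h)\vee\varepsilon$. Two cases remain.

- *No big arrival, and $W_x>\varepsilon L$.* Lateness requires $W_x/L\ge a-o_{\mathbb P}(1)$. By (14) and independence, this case contributes at most $q\big(\int_{a\wedge h}^hy^{-\alpha}dy+o(1)\big)$.
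- *One big arrival, and $W_x\le\varepsilon L$.* Say that it has size $yL$ and arrives at time $ut$. Lateness requires $y\ge a-o_{\mathbb P}(1)$. The tagged job's remaining size at time $ut$ is at most $x+W+A_{\varepsilon L}(ut)-nut$, so overtaking requires $y\le h-u+o_{\mathbb P}(1)$. Big arrivals have asymptotic intensity $q\alpha y^{-\alpha-1}dy\,du$. This case therefore contributes at most $q\big(\int_{a\wedge h}^h(h-y)\alpha y^{-\alpha-1}dy+o(1)\big)$.

The two integrals sum to $(h-a)^+a^{-\alpha}$. The uniform $O(q)$ bound lets us apply the reverse Fatou lemma:
$$
\limsup_{t\to\infty}\frac{\mathbb P[T>t,\ \eta t<S\le X_0]}{q\bar F(L)}
\le\alpha\int_{1/2}^{1-\varepsilon}\frac{2h-1}{h^{\alpha+1}(1-h)^\alpha}\,dh+\alpha\varepsilon^{1-\alpha}+C\varepsilon^{2-\alpha}. \tag{15}
$$

**Step 4: Combining the terms.** With $v=(1-h)/h$, the integral in (15) becomes
$$
\int_{\varepsilon/(1-\varepsilon)}^1v^{-\alpha}(1-v)(1+v)^{2\alpha-2}\,dv.
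$$
Because $\alpha<3/2$, we have $(1-v)(1+v)^{2\alpha-2}\le1$. The integral is therefore at most $(\varepsilon^{1-\alpha}-1)/(\alpha-1)$, and the right side of (15) is at most
$$
\frac{\alpha^2\varepsilon^{1-\alpha}}{\alpha-1}-\frac{\alpha}{\alpha-1}+C\varepsilon^{2-\alpha}.
$$
The first term cancels against (13). Hence $\liminf_t\Gamma(t)/q\ge\alpha/(\alpha-1)-C\varepsilon^{2-\alpha}$. Let $\varepsilon\downarrow0$. ∎
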